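\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\newenvironment{proof}{\noindent\textbf{Proof }}{\hfill$\square$\medskip}

\begin{document}

\title{Relaxed Lagrangian duality under perturbation of the constraints:\\
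the sharp order of the gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex programs in minimax form on the unit ball of a Hilbert space, together with their relaxed Lagrangian-Haar duals with at most $k$ multipliers. The duality gap is measured in the worst case over linear tilts of the objective. We construct a countable system of linear forms of norm at most one on $\ell_2$ with the following property. For every $k$, and every $\eps$ below an absolute constant, each convex perturbation of uniform size $\eps$ leaves a gap of order at least $1/(\sqrt k+\eps k)$. This order is sharp. Hence one cannot obtain stable strong duality with a bounded number of multipliers by perturbing the constraints slightly, although the gap tends to zero with $k$. In $\R^n$, for large $n$, we construct systems all of whose perturbations of a small fixed size need at least a constant times $n/\log n$ multipliers. In particular, the dimension-free approximate Carath\'eodory theorem cannot be made exact by perturbing the set.
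\end{abstract}

\section{Introduction}

This paper is concerned with the number of multipliers needed to dualize the \textit{convex infinite program}
\begin{equation*}
(\mathrm P)\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ \ t\in T,
\end{equation*}
on a locally convex space $X$. Dinh, Goberna, L\'opez and Volle \cite{DGLV,DGLV2} attach to each family $\cH$ of finite subsets of $T$ the \textit{relaxed dual}
\begin{equation*}
(\mathrm D_{\cH})\qquad \sup_{H\in\cH,\ \mu\in\R_+^H}\ \inf_{x\in X}\Big\{f(x)+\sum_{t\in H}\mu_tf_t(x)\Big\}.
\end{equation*}
In their terminology, \textit{$\cH$-stable strong duality} means that $\inf(\mathrm P)=\max(\mathrm D_{\cH})$ holds for every tilted objective $f-x^*$, $x^*\in X^*$. For covering families and feasible problems with lower semicontinuous data, they characterize this property by the closedness and convexity of a union of epigraphs \cite[Theorem 5.1]{DGLV}. They also show that, under a domain condition and the Slater condition, one multiplier is enough if $T$ is compact and convex and $t\mapsto f_t(x)$ is concave and upper semicontinuous \cite[Theorem 5.3]{DGLV}.

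We ask how much of the latter theorem survives when $T$ is not convex. Let $\cH_k$ be the family of non-empty subsets of $T$ with at most $k$ elements. In finite dimensions, Helly's theorem gives a substitute in which $k$ is the dimension (see \cite{Levin} and \cite[Proposition 5.105]{BS}). In Hilbert space, for normalized data, Maurey's lemma \cite{Pisier81} gives an $\cH_k$-duality gap of order $k^{-1/2}$. So $\cH_k$-duality almost holds, and it is natural to ask:
\begin{quote}
\textit{Can the constraints be changed by at most $\eps$ so that $\cH_k$-stable strong duality holds exactly, with $k$ depending only on $\eps$? If not, how small can the gap be made?}
\end{quote}
There are reasons to expect a positive answer. For $k=1$, a gap $\delta$ can always be removed by a perturbation of any size greater than $\delta/2$ (Proposition \ref{prop:one}). The answer is also positive for the vertices of a cube, and for an orthonormal system, which is the usual extremal example for Maurey's lemma (Examples \ref{ex:null} and \ref{ex:cube}).

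We show that the answer is negative, and we find the order of the best attainable gap. Let $B$ be the unit ball of a Hilbert space, and let $g=(g_t)_{t\in T}$ be a uniformly bounded family of convex functions on $B$. We consider
\begin{equation}\label{eq:Pg}
(\mathrm P^g)\qquad \inf z\quad\text{s.t.}\quad y\in B,\quad g_t(y)-z\le0,\ \ t\in T,
\end{equation}
and write $\gap_k(g)$ for the supremum of its $\cH_k$-duality gaps over the objectives $z-\ip{y^*}{y}$. Our main result, Theorem \ref{thm:hilbert}, provides absolute constants $c,\eps_0>0$ and one countable family $g$ of linear forms of norm at most one on $\ell_2$ such that
\begin{equation}\label{eq:main}
\frac{c}{\sqrt k+\eps k}\ \le\ \inf_{\tilde g}\,\gap_k(\tilde g)\ \le\ \frac1{\sqrt k+\eps k}
\qquad\text{for all }k\ge1,\ \ 0\le\eps\le\eps_0 .
\end{equation}
Here $\tilde g$ is obtained by replacing each $g_t$ by a convex function, or by any non-empty family of convex functions, within $\eps$ of $g_t$ on $B$. The perturbation may be non-smooth and may depend on $k$. The unperturbed problem satisfies every hypothesis of \cite[Theorem 5.3]{DGLV} except the convexity of $T$. In $\R^n$, the construction shows that the number of multipliers given by Helly's theorem cannot be lowered by more than a factor of order $\log n$, even if perturbations of size $\eps_0$ are allowed.

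The closest earlier results are the dimension-free theorems of Carath\'eodory and Helly type. Their Euclidean form is developed in \cite{ABMT}, where the regular simplex shows that the rate $k^{-1/2}$ is optimal. Bounds for other norms, and their optimality, are studied in \cite{MPVW,RR,IK}. These lower bounds concern the data as given. The Euclidean one carries over by continuity only to perturbations of size at most a small multiple of $k^{-1/2}$. We know of no earlier lower bound that withstands arbitrary convex perturbations of a fixed size. The upper bounds that we use are not new in substance: they follow from Maurey's sampling argument and from the Frank-Wolfe argument (see \cite{Clarkson,Bach}). Our contribution is the lower bound in \eqref{eq:main}.

Section 2 introduces the gap and recalls some Gaussian inequalities. Section 3 shows what perturbations can achieve. Section 4 studies arbitrary convex perturbations of a random linear system. Section 5 proves the lower bounds, first in $\R^n$ (Theorem \ref{thm:finite}) and then in $\ell_2$ (Theorem \ref{thm:hilbert}). Section 6 draws the consequences for stable strong duality and for Carath\'eodory numbers.

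\section{Preliminaries}

Let $Y$ be a real Hilbert space, identified with its dual, and let $B$ be its closed unit ball. For $A\subset Y$, the convex hull is $\co A$, and $\co_kA$ is the set of convex combinations of at most $k$ points of $A$. The indicator and support functions of $A$ are $\delta_A$ and $\delta_A^*$. We write $d_H$ for the Hausdorff distance, $P_V$ for the orthogonal projector onto a subspace $V$, and $s_+=\max\{s,0\}$.

\subsection{The uniform $\cH_k$-duality gap}

A \textit{system} is a non-empty, uniformly bounded family $g=(g_t)_{t\in T}$ of convex functions $B\to\R$, extended by $+\infty$ outside $B$. The set $T$ may be finite. Problem \eqref{eq:Pg} is the instance of $(\mathrm P)$ with
\[
X=Y\times\R,\qquad f(y,z)=z+\delta_B(y),\qquad f_t(y,z)=g_t(y)-z .
\]
All these functions have the same domain, and the Slater condition holds.

Let $\Sigma_k$ be the set of probability vectors on $T$ with at most $k$ non-zero entries. Put $g_\mu=\sum_t\mu_tg_t$ and $\hat g=\sup_tg_t$. With the objective $z-\ip{y^*}{y}$, the primal value is $-\hat g^*(y^*)$. The Lagrangian is bounded below in $z$ only when the multipliers sum to one, so the value of the $\cH_k$-dual is $-\inf_{\mu\in\Sigma_k}g_\mu^*(y^*)$.

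\begin{definition}
$(\mathrm i)$ The uniform $\cH_k$-duality gap of $g$ is
\[
\gap_k(g):=\sup_{y^*\in Y}\Big\{\inf_{\mu\in\Sigma_k}g_\mu^*(y^*)-\hat g^*(y^*)\Big\}.
\]
$(\mathrm{ii})$ A system $\tilde g=(\tilde g_s)_{s\in T'}$ is an $\eps$-perturbation of $g$ if there is a surjection $\iota:T'\to T$ such that $|\tilde g_s-g_{\iota(s)}|\le\eps$ on $B$ for all $s\in T'$.
\end{definition}

The gap is non-negative and non-increasing in $k$. For finite $H\subset T$, the theorem of the alternative in \cite{FGH} gives
\begin{equation}\label{eq:fgh}
\inf_{B}\max_{t\in H}(g_t-y^*)=\max_{\mu}\inf_B(g_\mu-y^*),
\end{equation}
where $\mu$ runs over the probability vectors on $H$. Thus $\gap_k$ also measures the loss in optimal value caused by keeping only the best $k$ constraints.

A non-empty bounded set $A\subset Y$ defines the \textit{linear system} $g^A=(\ip a\cdot)_{a\in A}$. The two terms in the definition of its gap are the distances from $y^*$ to $\co_kA$ and to $\co A$. Hence
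\begin{equation}\label{eq:haus}
\gap_k(g^A)=d_H(\co_kA,\co A).
\end{equation}
If $A\subset A'+\eps B$ and $A'\subset A+\eps B$, we regard $g^{A'}$ as an $\eps$-perturbation of $g^A$, by indexing it with the pairs $(a,a')\in A\times A'$ such that $\|a-a'\|\le\eps$. Repeating functions does not change the gap.

\begin{lemma}\label{lem:basic}
For a system $g$ and $\delta\ge0$, consider the property
\begin{center}
$(\mathrm M_\delta)$\quad for each continuous affine $\ell\le\hat g$ there is $\mu\in\Sigma_k$ with $\ell\le g_\mu+\delta$.
\end{center}
$(\mathrm i)$ $\gap_k(g)<\delta\Longrightarrow(\mathrm M_\delta)\Longrightarrow\gap_k(g)\le\delta$.\newline
$(\mathrm{ii})$ $\cH_k$-stable strong duality for $(\mathrm P^g)$ is equivalent to $(\mathrm M_0)$. It implies $\gap_k(g)=0$.\newline
$(\mathrm{iii})$ If $\tilde g$ is an $\eps$-perturbation of $g$, then $\gap_k(g)\le\gap_k(\tilde g)+2\eps$.\newline
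$(\mathrm{iv})$ The gap does not increase if $T$ is partitioned and the functions of each class are replaced by their supremum. Nor does it increase if all the functions are restricted to a closed subspace $Y_0$.
\end{lemma}

\begin{proof}
(i) For $\ell=\ip{y^*}\cdot-\alpha$, the inequalities $\ell\le\hat g$ and $\ell\le g_\mu+\delta$ mean $\hat g^*(y^*)\le\alpha$ and $g_\mu^*(y^*)\le\alpha+\delta$.

(ii) In the same way, $(\mathrm M_0)$ expresses strong duality for the tilts $x^*=(y^*,0)$. A tilt $(y^*,\zeta)$ with $\zeta<1$ reduces to this case on dividing by $1-\zeta$. For $\zeta=1$ the primal value is $-\|y^*\|$, and for $\zeta>1$ it is $-\infty$. In both cases the zero multiplier attains it.

(iii) Let $\ell\le\hat g$ and $\delta>\gap_k(\tilde g)$. Apply (i) to the minorant $\ell-\eps$ of $\sup_s\tilde g_s$, and transport the resulting multiplier by $\iota$. This gives $(\mathrm M_{\delta+2\eps})$ for $g$.

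(iv) Taking suprema over classes preserves $\hat g$ and property $(\mathrm M_\delta)$. Next, let $\ell_0$ be a continuous affine minorant of $\hat g$ on $Y_0$. Being bounded on $B$, the function $\hat g$ is continuous at $0$. The Hahn-Banach sandwich theorem gives a continuous affine $\ell\le\hat g$ on $Y$ with $\ell\ge\ell_0$ on $Y_0$. So restriction also preserves $(\mathrm M_\delta)$.
\end{proof}

\subsection{Gaussian inequalities}

Throughout, $G$ and $Z$ are independent standard Gaussian vectors in $\R^n$, with law $\gamma$. The \textit{Gaussian width} of a non-empty bounded set $C$ is $w(C)=\Ex\,\delta_C^*(Z)$. It is invariant under translations, and $w(P_VC)\le w(C)$ by Jensen's inequality. We use the following classical facts (see \cite{Ledoux,LT}, and \cite[Theorem 2.2]{Pisier86} for the third).

\begin{itemize}
\item[(G1)] If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(Z)\le L^2$ and $\Ex e^{s(F(Z)-\Ex F(Z))}\le e^{s^2L^2/2}$ for $s\in\R$. Consequently, for $M$ such functions,
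\[
\Ex\max_{j\le M}\big(F_j(Z)-\Ex F_j(Z)\big)\le L\sqrt{2\log M}.
\]
\item[(G2)] (Sudakov) There is an absolute constant $\sigma\in(0,1)$ such that $w(C)\ge\sigma\sqrt{\log M}$ whenever $C$ contains $M$ points at mutual distances at least $1/2$.
\item[(G3)] (Maurey-Pisier) If $\psi:\R^n\to\R^n$ is Lipschitz, $\Ex\psi(G)=0$, and $F:\R^n\to\R$ is convex, then $\Ex F(\psi(G))\le\Ex F\big(\frac\pi2\psi'(G)Z\big)$.
\item[(G4)] If $\psi:\R^n\to\R^n$ is Lipschitz, then $\Ex\dv\psi(G)=\Ex\ip G{\psi(G)}$.
\end{itemize}

\section{Reducing the $\cH_k$-duality gap by perturbation}

\subsection{Two examples}

\begin{example}\label{ex:null}
Let $a_0=0$, let $(a_t)_{t\ge1}$ be a weakly null sequence in $B$, and put $g_t=\ip{a_t}\cdot$. Replace $g_0$ by the constant $\eps>0$. For any $y^*$, the tilted problem has a solution $\bar y$, by weak compactness. Only finitely many $t$ satisfy $\ip{a_t}{\bar y}>\eps/2$. So the set $H$ of indices active at $\bar y$ is finite, and near $\bar y$ the supremum of the system is the maximum over $H$. By convexity, $\bar y$ solves the subproblem indexed by $H$, and \eqref{eq:fgh} gives an optimal multiplier supported on $H$.

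If the $a_t$, $t\ge1$, are orthonormal, then $|H|\le1+\eps^{-2}$. The perturbed problem therefore has $\cH_k$-stable strong duality for $k\ge1+\eps^{-2}$. Before the perturbation the gap was at least $1/(2\sqrt k)$, as the barycentre of $a_1,\dots,a_{2k}$ shows.
\end{example}

\begin{example}\label{ex:cube}
Let $A=n^{-1/2}\{-1,1\}^n$. Since $\co_nA$ has measure zero, $\gap_n(g^A)>0$. For $0<\eps<1$ put $D=[-1,-1+\eps]\cup[1-\eps,1]$ and $A'=n^{-1/2}D^n$, so that $d_H(A,A')\le\eps$. If $k\ge2/\eps$, every point of $[-1,1]$ is the average of $k$ points of $D$. Applying this in each coordinate gives $\co_kA'=\co A'$. Thus, splitting each constraint into nearby ones lowers the number of multipliers from $n+1$ to at most $\lceil2/\eps\rceil$.
\end{example}

\subsection{General systems}

\begin{proposition}\label{prop:upper}
$(\mathrm i)$ If $\emptyset\ne A\subset B$ and $\eps\ge0$, then $\gap_k(g^{A+\eps B})\le1/(\sqrt k+\eps k)$.\newline
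$(\mathrm{ii})$ If all the functions of a system $g$ are $1$-Lipschitz on $B$ and $\eps>0$, then
\[
\gap_k\big((g_t+\eps\|\cdot\|^2)_{t\in T}\big)\le\frac4{\eps k}
\qquad\text{and}\qquad\gap_k(g)\le\frac4{\sqrt k}.
\]
\end{proposition}

\begin{proof}
(i) Let $x=a+\eps e$, with $a\in\co A$ and $e\in B$. Let $\bar a$ be the average of $k$ independent random points of $A$ with mean $a$. Then $\Ex\|x-\bar a\|^2\le\eps^2+1/k$, and $\bar a+\eps B\subset\co_k(A+\eps B)$. By \eqref{eq:haus}, the gap is at most $\sqrt{\eps^2+1/k}-\eps\le1/(\sqrt k+\eps k)$.

(ii) Fix $y^*$, and put $\phi=\eps\|\cdot\|^2-y^*$ and $v=\inf_B(\phi+\hat g)$. Let $v_\mu$ be the minimum of $\phi+g_\mu$ on $B$, attained at $y_\mu$. Then $\phi+g_\mu\ge v_\mu+\eps\|\cdot-y_\mu\|^2$ on $B$. As $g_t-g_\mu$ is $2$-Lipschitz, for $\alpha\in[0,1]$ we obtain
\[
\inf_B\big(\phi+(1-\alpha)g_\mu+\alpha g_t\big)\ge v_\mu+\alpha(g_t-g_\mu)(y_\mu)-\alpha^2/\eps .
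\]
Also, $\sup_t(g_t-g_\mu)(y_\mu)\ge v-v_\mu$. So the numbers $e_k=\inf_{\mu\in\Sigma_k}(v-v_\mu)$ satisfy $e_1\le1/\eps$ and $e_{k+1}\le(1-\alpha)e_k+\alpha^2/\eps$. With $\alpha=2/(k+2)$, induction gives $e_k\le4/(\eps(k+2))$. This proves the first inequality. By Lemma \ref{lem:basic}(i) it implies $\gap_k(g)\le\eps+4/(\eps k)$, and we take $\eps=2/\sqrt k$.
\end{proof}

\begin{definition}
We write $\dist_k(g)$ for the infimum of those $\eps$ for which $g$ has an $\eps$-perturbation with $\cH_k$-stable strong duality.
\end{definition}

Lemma \ref{lem:basic} gives $\gap_k(g)\le2\dist_k(g)$. For one multiplier this is an equality.

\begin{proposition}\label{prop:one}
Every system $g$ satisfies $\dist_1(g)=\frac12\gap_1(g)$.
\end{proposition}

\begin{proof}
Take $\delta>\gap_1(g)$. Let $\bar g_t$ be the largest convex function on $B$ below $\min\{\hat g,g_t+\delta\}$. Then $g_t\le\bar g_t\le g_t+\delta$ and $\sup_t\bar g_t=\hat g$. Each continuous affine minorant of $\hat g$ lies below some $g_t+\delta$, and hence below $\bar g_t$. So $(\bar g_t-\delta/2)_{t\in T}$ is a $\delta/2$-perturbation of $g$ that satisfies $(\mathrm M_0)$ for $k=1$.
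\end{proof}

\section{Perturbations of a random linear system}

The lower bound comes from comparing two Gaussian widths. We shall find a point at which many constraints are almost active. The convex hull of their subgradients is wide, and it stays wide inside a very small ball (Lemma \ref{lem:local}). A fixed choice of $k$ almost active constraints accounts only for a narrow set of slopes. The reason is that most of the curvature of the maximum lies where the maximizing index changes (Lemma \ref{lem:heat}). Finally, there are too few such choices to cover the wide set (Lemmas \ref{lem:count} and \ref{lem:deep}).

\subsection{The linear system}

With $\sigma$ as in (G2), fix the absolute constants
\begin{equation}\label{eq:const}
\eta=\frac\sigma{64},\qquad\beta=\frac{\eta^2}{108},\qquad\kappa=\frac\beta{\log(9/\eta)},\qquad K=\frac{4\cdot10^5}{\sigma^2}.
\end{equation}
The next lemma follows from a standard net argument.

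\begin{lemma}\label{lem:config}
There is an absolute constant $n_0\ge4$ such that, for $n\ge n_0$ and $2\le N\le e^{\beta n}$, there exist unit vectors $a_1,\dots,a_N\in\R^n$ with these properties:\newline
$(\mathrm a)$ $\ip{a_i}{a_j}\le1/2$ for $i\ne j$.\newline
$(\mathrm b)$ For each subspace $V$ with $\dim V\le\kappa n$, fewer than $n$ indices satisfy $\|P_Va_i\|>\eta$.
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly on the sphere. A $1$-Lipschitz function on the sphere exceeds its mean by $s$ with probability at most $e^{-ns^2/4}$ \cite{Ledoux}. So (a) fails with probability at most $N^2e^{-n/16}\le e^{-n/32}$.

In (b) we may assume $\dim V=d:=\lfloor\kappa n\rfloor\ge1$. Then $\|P_Va\|=\|Ua\|$ for a $d\times n$ matrix $U$ of operator norm one. The unit ball of the operator norm contains an $\eta/3$-net with at most $(9/\eta)^{dn}$ elements. For $U$ in this net, $\Ex\|Ua_i\|\le\sqrt{d/n}\le\eta/3$. Hence $\|Ua_i\|>2\eta/3$ has probability at most $e^{-n\eta^2/36}=e^{-3\beta n}$. It follows that (b) fails with probability at most
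\[
(9/\eta)^{\kappa n^2}N^ne^{-3\beta n^2}\le e^{-\beta n^2}.
\]
The two failure probabilities have sum less than one for large $n$.
\end{proof}

Fix such vectors, and put
\[
a_0=0,\qquad\omega=\sqrt{\log N},\qquad\lambda=12\omega .
\]
Note that $\|a_i-a_j\|\ge1$ for $0\le i<j\le N$.

\subsection{Smoothing the constraints}

In this subsection $h_0,\dots,h_N:\R^n\to\R$ are arbitrary convex functions such that
\begin{equation}\label{eq:hyp}
h_i-\ip{a_i}\cdot\ \text{ is $4\eps$-Lipschitz},\qquad|h_i(0)|\le8\eps\sqrt n,\qquad\text{where }0<4\eps\le\eta .
\end{equation}
In particular they are $2$-Lipschitz. Let $h=\max_ih_i$. For $r\ge0$ define
\begin{gather*}
h_i^r(u)=\Ex h_i(u+rZ),\qquad\Phi_r=\max_ih_i^r,\qquad d_i^r=\Phi_r-h_i^r,\qquad S_r=\sum_{i=0}^Ne^{-\lambda d_i^r},\\
\Gamma_r=\Phi_r-h,\qquad\Psi_r(u)=\Ex h(u+rZ)-h(u).
\end{gather*}
Thus $\Gamma_r$ is the increase of the maximum when each function is smoothed separately, and $\Psi_r$ is its increase when the maximum itself is smoothed. The function $r\mapsto\Ex h_i(u+rZ)$ is convex and even. So $\Gamma_r$ is non-decreasing in $r\ge0$, and $0\le\Gamma_r\le\Psi_r$. Each $h_i^r$ is convex, and $h_i^r-\ip{a_i}\cdot$ is $4\eps$-Lipschitz.

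\begin{lemma}\label{lem:heat}
For every $r\ge0$, one has $\Ex\,\Gamma_r(G)\le20\,\eps\sqrt n\,r^2$.
\end{lemma}

\begin{proof}
Write $\theta=4\eps$. For $s>0$, the functions $v_i=h_i^{\sqrt s}$ are smooth and satisfy $\partial_sv_i=\frac12\Delta v_i\ge0$. Their first and second derivatives in $u$ are bounded, locally uniformly in $s$. Put $e_i=\nabla v_i-a_i$, so that $\|e_i\|\le\theta$. For $\nu>0$ let
\[
F_s=\frac1\nu\log\sum_ie^{\nu v_i},\qquad p_i=e^{\nu(v_i-F_s)},\qquad W=\frac\nu2\sum_{i,j}p_ip_j\|\nabla v_i-\nabla v_j\|^2 .
\]
We have $\sum_ip_i=1$, $\nabla F_s=\sum_ip_i\nabla v_i$ and $\nabla p_i=\nu p_i(\nabla v_i-\nabla F_s)$. Therefore $\Delta F_s=\sum_ip_i\Delta v_i+W\ge W$. By (G4),
\begin{equation}\label{eq:W}
\Ex W(G)\le\Ex\ip G{\nabla F_s(G)}\le2\sqrt n .
\end{equation}

For $i\ne j$ we have $\|\nabla v_i-\nabla v_j\|\ge1-2\theta\ge1/2$. Thus $\|e_i-e_j\|\le4\theta\|\nabla v_i-\nabla v_j\|$, and
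\[
\dv\sum_ip_ie_i=\sum_ip_i\Delta v_i+\frac\nu2\sum_{i,j}p_ip_j\ip{\nabla v_i-\nabla v_j}{e_i-e_j}\ \ge\ 2\,\partial_sF_s-4\theta W .
\]
By (G4), the Gaussian mean of the left-hand side is at most $\theta\sqrt n$. Together with \eqref{eq:W}, this yields $\frac d{ds}\Ex F_s(G)\le\frac92\theta\sqrt n$. Since $F_s\to F_0$ uniformly as $s\downarrow0$, we can integrate over $(0,r^2]$. It remains to let $\nu\to\infty$.
\end{proof}

Let $\Omega=\{u\in\R^n:\ip{a_i}u\le2\omega\text{ for all }i\}$. Then $\gamma(\R^n\setminus\Omega)\le Ne^{-2\omega^2}=1/N$.

\begin{lemma}\label{lem:count}
For every $r\ge0$, one has $\int_\Omega S_r\,d\gamma\le13$.
\end{lemma}

\begin{proof}
For $i\ge1$ and $s>0$, let $D_i(s)=\{u\in\Omega:d_i^r(u)\le s\}$. If $j\ne i$, translation by $3sa_i$ increases $h_i^r-h_j^r$ by at least $3s(\frac12-8\eps)>s$. So $i$ is the only maximizing index on $D_i(s)+3sa_i$, and these $N$ translated sets are disjoint. For $s\le\omega$,
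\[
\gamma(D_i(s)+3sa_i)=\int_{D_i(s)}e^{-3s\ip{a_i}u-9s^2/2}\,d\gamma(u)\ge e^{-11\omega s}\gamma(D_i(s)).
\]
Hence $\sum_{i\ge1}\gamma(D_i(s))\le e^{11\omega s}$. This also holds for $s>\omega$, because $N=e^{\omega^2}$. Using $e^{-\lambda d}=\int_d^\infty\lambda e^{-\lambda s}ds$, and bounding the term $i=0$ by one, we get
\[
\int_\Omega S_r\,d\gamma\le1+\int_0^\infty12\omega e^{-\omega s}\,ds=13 .
\]
\end{proof}

The indices that are far from active can be discarded, however many they are.

\begin{lemma}\label{lem:deep}
Suppose that $r\ge1/\omega$ and $S_r(u)\le e^{r^2\omega^2}$. Put $I_r=\{i:d_i^r(u)\le100r^2\omega\}$, and let $I_r^c$ be its complement in $\{0,\dots,N\}$. Then $\log|I_r|\le1201r^2\omega^2$, and for every $J\subset I_r$,
\[
\Ex\max_{i\in J\cup I_r^c}\big(h_i(u+rZ)-\Phi_r(u)\big)_+\le r\Big(1+2\sqrt{2\log(|J|+1)}\Big),
\]
an empty maximum being zero.
\end{lemma}

\begin{proof}
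The first assertion follows from $|I_r|e^{-1200r^2\omega^2}\le S_r(u)$.

The variables $\xi_i=h_i(u+rZ)-h_i^r(u)$ are centred and $2r$-Lipschitz in $Z$, and $h_i(u+rZ)-\Phi_r(u)=\xi_i-d_i^r(u)$. By (G1), with the zero function added, the indices in $J$ contribute at most $2r\sqrt{2\log(|J|+1)}$. For the others, we use $s_+\le e^{2\lambda s}/(2\lambda)$ and (G1):
\[
\sum_{i\in I_r^c}\Ex\big(\xi_i-d_i^r(u)\big)_+\le\frac{e^{8\lambda^2r^2}}{2\lambda}\sum_{i\in I_r^c}e^{-2\lambda d_i^r(u)}\le\frac{e^{(1152-1200+1)r^2\omega^2}}{24\omega}\le r .
\]
\end{proof}

\begin{lemma}\label{lem:point}
The following holds for every sufficiently large absolute constant $\Lambda$. Suppose that
\begin{equation}\label{eq:range}
\Lambda\eps\sqrt n\le\omega\qquad\text{and}\qquad\Lambda\log n\le m\le\omega^2 .
\end{equation}
Put $\rho=\sqrt m/\omega$ and $\tau=\rho^2\omega$, so that $\tau=\rho\sqrt m=m/\omega$. Then there is $u\in\R^n$ such that
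\begin{equation}\label{eq:good}
\|u\|\le2\sqrt n,\qquad S_\rho(u)\le e^m,\qquad S_{K\rho}(u)\le e^m,\qquad\Gamma_{K\rho}(u)\le\frac{\sigma\tau}{24},
\end{equation}
and $\Psi_\rho(u)\ge\sigma\tau/12$.
\end{lemma}

\begin{proof}
By (G2) and \eqref{eq:hyp}, $\Ex h(G)-h(0)\ge\sigma\omega-20\eps\sqrt n\ge\sigma\omega/2$ when $\Lambda\ge40/\sigma$. The function $s\mapsto\Ex h(sG)$ is convex, and $\rho\le1$. Therefore
\begin{equation}\label{eq:Psi}
\Ex\Psi_\rho(G)=\Ex h\big(\sqrt{1+\rho^2}\,G\big)-\Ex h(G)\ge\big(\sqrt{1+\rho^2}-1\big)\frac{\sigma\omega}2\ge\frac{\sigma\tau}6 .
\end{equation}

Let $U$ be the set of points of $\Omega$ that satisfy \eqref{eq:good}. We show that its complement contributes little to \eqref{eq:Psi}. The constants implicit in $O(\cdot)$ depend only on $\sigma$ and $K$. Observe that $n\ge\omega^2\ge m\ge\Lambda$ and $N\ge e^m\ge n$.

Lemma \ref{lem:heat} gives $\Ex\Gamma_{K\rho}(G)\le20K^2\tau/\Lambda$. By (G1) and Chebyshev's inequality, $\|G\|>2\sqrt n$ has probability at most $1/n$. So Markov's inequality and Lemma \ref{lem:count} yield
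\[
\gamma(\Omega\setminus U)\le\frac1n+26e^{-m}+\frac{480K^2}{\sigma\Lambda}=O(1/\Lambda).
\]
Next, bound a maximum by $\lambda^{-1}\log\sum\exp(\lambda\,\cdot)$, and apply Jensen's inequality and (G1). This gives, at every point,
\[
\Psi_\rho\le\Gamma_\rho+\frac1\lambda\log S_\rho+2\lambda\rho^2\le\Gamma_{K\rho}+\frac\tau{12m}S_\rho+24\tau .
\]
Hence $\int_{\Omega\setminus U}\Psi_\rho\,d\gamma=O(\tau/\Lambda)$. Outside $\Omega$ we use $\Psi_\rho\le2\rho\sqrt n$, so that the integral there is at most $2\rho\sqrt n/N\le2\tau/\Lambda$. For large $\Lambda$, \eqref{eq:Psi} now gives $\int_U\Psi_\rho\,d\gamma>\sigma\tau/12$, and some $u\in U$ is as required.
\end{proof}

\subsection{Width inside a small ball}

The next lemma is close in spirit to the low $M^*$-estimate \cite{PT}. Its proof uses the fact that the divergence of the projection onto a polyhedron is the dimension of a face, which is familiar in statistics \cite{MW}.

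\begin{lemma}\label{lem:local}
Let $C\subset\R^n$ be a polytope of diameter at most $4$, with $w:=w(C)\ge4$. Assume that $w(P_VC)\le w/8$ whenever $\dim V\le\kappa n$. Then there is $\bar b\in C$ such that
\[
w\big(C\cap(\bar b+r_0B)\big)\ge\frac w4,\qquad\text{where }r_0=\frac{24w}{\sqrt{\kappa n}} .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the metric projection onto $C$, and put $\nu=\kappa n/(8w)$. By Brouwer's theorem, the continuous map $b\mapsto\Ex\,\Pi(b+G/\nu)$ has a fixed point $\bar b\in C$. After translating $C$, we may assume that $\bar b=0$. Put
\[
p(x)=\Pi(x/\nu),\qquad\psi=\nu p,\qquad\alpha=\Ex\ip G{p(G)}.
\]
Then $\Ex\psi(G)=0$ and $\alpha\le w$. The vector $x-\psi(x)$ is normal to $C$ at $p(x)$, and $0\in C$. Hence
\begin{equation}\label{eq:normal}
0\le\delta_C^*(x-\psi(x))=\ip x{p(x)}-\nu\|p(x)\|^2 .
\end{equation}

The map $\psi$ is the projection onto the polytope $\nu C$. So, for almost every $x$, we have $\psi'(x)=P_{V(x)}$, where $V(x)$ is the direction space of a face. By (G4), $\Ex\dim V(G)=\nu\alpha\le\kappa n/8$. Thus $\dim V(G)>\kappa n$ has probability at most $1/8$. From (G3) and the hypothesis,
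\[
\Ex\,\delta_C^*(\psi(G))\le\frac\pi2\,\Ex\,w(P_{V(G)}C)\le\frac\pi2\Big(\frac w8+\frac w8\Big)\le\frac w2 .
\]
Subadditivity of $\delta_C^*$ and \eqref{eq:normal} now give $w\le\alpha+w/2$, that is, $\alpha\ge w/2$.

By \eqref{eq:normal} again, $\Ex\|p(G)\|^2\le w/\nu=8w^2/(\kappa n)$. So the event $\|p(G)\|>r_0$ has probability at most $1/64$. By (G1), the $L^2$-norm of $\delta_C^*(G)$ is at most $w+4\le2w$. By the Cauchy-Schwarz inequality, this event contributes at most $w/4$ to $\alpha$. Its complement contributes at most $w(C\cap r_0B)$, since $0\in C\cap r_0B$. The result follows.
\end{proof}

\section{The $\cH_k$-duality gap of perturbed linear problems}

We begin with finitely many variables.

\begin{theorem}[Gap in $\R^n$]\label{thm:finite}
There are absolute constants $\eps_0,c_0\in(0,1)$ with the following property. For every $n\ge2$ and $0<\eps\le\eps_0$, there is a finite subset $A_{n,\eps}$ of the unit ball of $\R^n$, containing $0$, such that every $\eps$-perturbation $\tilde g$ of $g^{A_{n,\eps}}$ satisfies
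\[
\gap_k(\tilde g)\ge\frac{c_0}{\eps k}\qquad\text{for all integers $k$ with}\quad\frac1{\eps^2}\le k\le\frac{c_0n}{\log n}.
\]
\end{theorem}

\begin{proof}
Recall \eqref{eq:const}. Let $\Lambda\ge K$ be an absolute constant, large enough for Lemma \ref{lem:point} and for the estimates in Steps 2--4. None of these requirements involves $\eps_0$ or $c_0$. Then put
\[
c_1=\frac\kappa{(10^4K)^2},\qquad c_0=\frac{c_1}{16\Lambda},\qquad\eps_0=\min\Big\{\frac\eta4,\ \frac{\sqrt\beta}{2\Lambda},\ \frac1{\sqrt{n_0}}\Big\}.
\]

If the range of $k$ is empty, take $A_{n,\eps}=\{0\}$. Otherwise $n\ge\eps^{-2}\ge n_0$. Let $N=\lceil\exp(\Lambda^2\eps^2n)\rceil$, so that
\[
\Lambda\eps\sqrt n\le\omega\le2\Lambda\eps\sqrt n\le\sqrt{\beta n}.
\]
Let $A_{n,\eps}=\{a_0,\dots,a_N\}$, with the vectors of Lemma \ref{lem:config} and $a_0=0$.

Fix $k$ in the stated range and put $m=c_1n/k$. Then $\Lambda\log n\le m\le\eps^2n\le\omega^2/\Lambda^2$. So \eqref{eq:range} holds, and the number $\rho=\sqrt m/\omega$ satisfies $1/\omega\le\rho\le K\rho\le1$. With $\tau=m/\omega$ and $R=8\sqrt n$, we have $\tau/R\ge c_0/(\eps k)$.

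Suppose, for a contradiction, that some $\eps$-perturbation has $\gap_k(\tilde g)<\tau/R$. By Lemma \ref{lem:basic}(iv), we may assume that $\tilde g=(\tilde g_i)_{0\le i\le N}$, with $|\tilde g_i-\ip{a_i}\cdot|\le\eps$ on $B$.

\smallskip
\textit{Step 1: extension to $\R^n$.} The function $q_i=\tilde g_i-\ip{a_i}\cdot$ is convex, and $|q_i|\le\eps$ on $B$. Its subgradients at points of $\frac12B$ therefore have norm at most $4\eps$. Let $\bar q_i$ be the supremum of its supporting affine functions at these points. Then $\bar q_i$ is convex and $4\eps$-Lipschitz on $\R^n$, and $\bar q_i\le q_i$ on $B$, with equality on $\frac12B$. The functions
\[
h_i(x)=\ip{a_i}x+R\,\bar q_i(x/R)
\]
satisfy \eqref{eq:hyp}, and we use the notation of Section 4.2 for them.

Let $\ell\le h$ be affine. Then $y\mapsto\ell(Ry)/R$ is a minorant of $\max_i\tilde g_i$. By Lemma \ref{lem:basic}(i), there is $\mu\in\Sigma_k$ such that $\ell\le\sum_i\mu_ih_i+\tau$ on $4\sqrt nB$. Both sides are $2$-Lipschitz, so
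\begin{equation}\label{eq:sparse}
\ell(x)\le\max_{i\in\supp\mu}h_i(x)+\tau+4\big(\|x\|-4\sqrt n\big)_+\qquad\text{for all }x\in\R^n .
\end{equation}

\smallskip
\textit{Step 2: many almost active constraints.} Take $u$ from Lemma \ref{lem:point}. Let $I=I_\rho$ be as in Lemma \ref{lem:deep}, and put $M=|I|$. That lemma, with $r=\rho$ and $J=I$, gives
\[
\frac{\sigma\rho\sqrt m}{24}\le\Psi_\rho(u)-\Gamma_\rho(u)\le\rho\Big(1+2\sqrt{2\log(M+1)}\Big).
\]
Since $m\ge\Lambda$, for large $\Lambda$ we obtain $M\ge2$ and $\sqrt{\log M}\ge\sigma\sqrt m/100$.

Choose $b_i\in\partial h_i(u)$ for $i\in I$, and put $C=\co\{b_i:i\in I\}$. We have $\|b_i-a_i\|\le\eta$, so the $b_i$ are at mutual distances at least $1/2$. By (G2),
\begin{equation}\label{eq:wide}
w:=w(C)\ge\sigma\sqrt{\log M}\ge\frac{\sigma^2\sqrt m}{100}\ge\frac{\sigma^2\sqrt{\Lambda\log n}}{100}.
\end{equation}
For $i\in I$, the convexity of $r\mapsto h_i^r(u)$ and the bound $\Gamma_{2\rho}(u)\le\Gamma_{K\rho}(u)\le\tau$ give
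\[
h_i(u)\ge2h_i^\rho(u)-h_i^{2\rho}(u)\ge2\big(h(u)-100\tau\big)-\big(h(u)+\tau\big)=h(u)-201\tau .
\]
Consequently,
\begin{equation}\label{eq:minor}
\ell_b:=h(u)-201\tau+\ip b{\cdot-u}\ \le\ h\qquad\text{for every }b\in C .
\end{equation}

\smallskip
\textit{Step 3: a wide set of slopes in a small ball.} Let $\dim V\le\kappa n$. By Lemma \ref{lem:config}(b), we have $\|P_Vb_i\|\le2\eta$ with fewer than $n$ exceptions. The exceptional vectors have norm at most $2$. Apply (G1) to each of the two groups, with the zero function added. This gives
\[
w(P_VC)\le2\eta\sqrt{2\log(M+1)}+2\sqrt{2\log n}.
\]
By \eqref{eq:wide}, the first term is at most $4\eta\sqrt{\log M}\le w/16$. For large $\Lambda$, the second is at most $w/16$, and $w\ge4$. Since $C\subset2B$, Lemma \ref{lem:local} applies. It provides $\bar b$ and a set
\begin{equation}\label{eq:Cprime}
C'=C\cap(\bar b+r_0B)\qquad\text{with}\qquad w(C')\ge\frac w4,\qquad r_0=\frac{24w}{\sqrt{\kappa n}} .
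\end{equation}

\smallskip
\textit{Step 4: a covering by narrow sets.} Put $r=K\rho$. Lemma \ref{lem:deep} applies at this scale too, because $S_r(u)\le e^m\le e^{r^2\omega^2}$. In view of \eqref{eq:minor}, for each $b\in C'$ we can choose $\mu(b)\in\Sigma_k$ that satisfies \eqref{eq:sparse} with $\ell=\ell_b$. For $J\subset I_r$ with $|J|\le k$, define
\[
Q_J=\{b\in C':I_r\cap\supp\mu(b)=J\}.
\]
These sets cover $C'$, and their number is at most $(|I_r|+1)^k\le\exp(1202K^2mk)$.

Let $b\in Q_J$, and take $x=u+rZ$ in \eqref{eq:sparse}. As $\|u\|\le2\sqrt n$ and $r\le1$, we get
\[
r\ip bZ\le\max_{i\in J\cup I_r^c}h_i(u+rZ)-h(u)+202\tau+4r\big(\|Z\|-2\sqrt n\big)_+ .
\]
The right-hand side does not depend on $b$. Moreover, $\Phi_r(u)-h(u)\le\tau$ by \eqref{eq:good}, and $\Ex(\|Z\|-2\sqrt n)_+\le1$ by (G1). So Lemma \ref{lem:deep} shows that each non-empty $Q_J$ satisfies
\[
w(Q_J)\le\frac{203\sqrt m}K+5+2\sqrt{2\log(k+1)} .
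\]
By \eqref{eq:const} and \eqref{eq:wide}, the first term is at most $w/16$. Since $k+1\le n$, \eqref{eq:wide} shows that the remaining terms have sum at most $w/16$ for large $\Lambda$. Thus $w(Q_J)\le w/8$.

\smallskip
\textit{Step 5: conclusion.} The support function of $C'-\bar b$ is the maximum of the support functions of the non-empty sets $Q_J-\bar b$. Each of these is $r_0$-Lipschitz. Since $mk=c_1n$, (G1) gives
\[
w(C')\le\frac w8+r_0\sqrt{2404K^2mk}\le\frac w8+1200\,Kw\sqrt{\frac{c_1}\kappa}=\frac w8+\frac{12w}{100}<\frac w4 .
\]
This contradicts \eqref{eq:Cprime}.
\end{proof}

In Hilbert space the restrictions on $k$ disappear, and one problem serves for all the parameters.

\begin{theorem}[Sharp order of the gap]\label{thm:hilbert}
Let $\eps_0$ be as in Theorem \ref{thm:finite}. There are an absolute constant $c>0$ and a subset $A$ of the unit ball of $\ell_2$, consisting of $0$ and a weakly null sequence, such that
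\[
\frac c{\sqrt k+\eps k}\le\inf\big\{\gap_k(\tilde g):\tilde g\text{ is an $\eps$-perturbation of }g^A\big\}\le\frac1{\sqrt k+\eps k}
\]
for all integers $k\ge1$ and all $\eps\in[0,\eps_0]$.
\end{theorem}

\begin{proof}
Put $\eps_j=2^{-j}\eps_0$. Write $\ell_2$ as the orthogonal sum of spaces $Y_{j,n}\cong\R^n$, for $j\ge0$ and $n\ge2$. Place $A_{n,\eps_j}$ in $Y_{j,n}$, and let $A$ be the union of these sets. They are finite and mutually orthogonal, so any enumeration of $A$ without repetitions is weakly null. The upper bound is Proposition \ref{prop:upper}(i).

For the lower bound, let $\tilde g$ be an $\eps$-perturbation of $g^A$. Put
\[
k'=\max\{k,\lceil\eps_0^{-2}\rceil\}\le2\eps_0^{-2}k,\qquad\eps'=\max\{\eps,1/\sqrt{k'}\}\le\eps_0 .
\]
Choose $j$ with $\eps'\le\eps_j<2\eps'$, and then $n$ with $k'\le c_0n/\log n$. The orthogonal projection onto $Y_{j,n}$ maps $A$ onto $A_{n,\eps_j}$, because the latter set contains $0$. So the restriction of $\tilde g$ to $Y_{j,n}$ is an $\eps_j$-perturbation of $g^{A_{n,\eps_j}}$. As $k'\ge\eps_j^{-2}$, Lemma \ref{lem:basic}(iv) and Theorem \ref{thm:finite} give
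\[
\gap_k(\tilde g)\ge\gap_{k'}(\tilde g)\ge\frac{c_0}{2\eps'k'}\ge\frac{c_0\eps_0^2}{4(\sqrt k+\eps k)} .
\]
\end{proof}

\begin{remark}
Together with Proposition \ref{prop:upper}(ii), Theorem \ref{thm:hilbert} also determines the worst-case order for all $1$-Lipschitz convex systems, when $\eps\le\eps_0$. For $k\le\eps^{-2}$, no $\eps$-perturbation improves on the order $k^{-1/2}$. For $k\ge\eps^{-2}$, none improves on the order $1/(\eps k)$ obtained by adding the Tikhonov term $\eps\|y\|^2$ to each constraint.
\end{remark}

\section{Distance to $\cH_k$-stable strong duality}

We can now answer the question raised in the introduction.

\begin{corollary}\label{cor:dist}
The set $A$ of Theorem \ref{thm:hilbert} satisfies
\[
\gap_k(g^A)\le k^{-1/2}\qquad\text{and}\qquad\dist_k(g^A)\ge\eps_0\qquad\text{for every }k\ge1 .
\]
Moreover, if $\dist_k(g)\le L_k\gap_k(g)$ holds for all linear systems $g$ on $\ell_2$, then $L_k\ge\eps_0^2k/4$.
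\end{corollary}

\begin{proof}
The first assertion follows from Proposition \ref{prop:upper}(i), Theorem \ref{thm:hilbert} and Lemma \ref{lem:basic}(ii). For the second, let $g$ be the linear system of $A+\frac{\eps_0}2B$. Then $\gap_k(g)\le2/(\eps_0k)$. Each $\eps_0/2$-perturbation of $g$ is an $\eps_0$-perturbation of $g^A$, so $\dist_k(g)\ge\eps_0/2$.
\end{proof}

\begin{remark}
With the weak topology, the index set $T=A$ is compact, and $t\mapsto f_t(x)$ is the restriction of a continuous affine function for each $x\in B\times\R$. If $A$ is replaced by its closed convex hull, the feasible set does not change and \cite[Theorem 5.3]{DGLV} gives $\cH_1$-stable strong duality. By Corollary \ref{cor:dist}, the convexity of $T$ in that theorem cannot be traded for any fixed number of multipliers together with a small perturbation.
\end{remark}

\begin{remark}
By Example \ref{ex:null}, arbitrarily small perturbations of $g^A$ do have stable strong duality for the family of all finite subsets of $A$. They therefore satisfy condition (i) of \cite[Theorem 5.2]{DGLV} at every tilt. Theorem \ref{thm:hilbert} shows that, for every such perturbation of size at most $\eps_0$, the number of multipliers needed is unbounded as the tilt varies.
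\end{remark}

The \textit{Carath\'eodory number} of a set $A'$ is the least $k$ such that $\co_kA'=\co A'$.

\begin{corollary}[Robust Carath\'eodory number]\label{cor:cara}
For every sufficiently large $n$, there is a finite subset $A$ of the unit ball of $\R^n$ such that:\newline
$(\mathrm i)$ If $k\le c_0n/\log n$, every $\eps_0$-perturbation of $g^A$ has a positive $\cH_k$-duality gap for some tilt.\newline
$(\mathrm{ii})$ Every $A'\subset\R^n$ with $d_H(A,A')<\eps_0$ has Carath\'eodory number greater than $c_0n/\log n$.
\end{corollary}

\begin{proof}
Take $A=A_{n,\eps_0}$. For large $n$, Theorem \ref{thm:finite} applies to $k=\lfloor c_0n/\log n\rfloor$. As the gap is non-increasing in $k$, (i) follows. Then (ii) follows from \eqref{eq:haus}.
\end{proof}

\begin{remark}
Carath\'eodory's theorem bounds the number in Corollary \ref{cor:cara}(ii) by $n+1$. We do not know whether the factor $\log n$ can be removed. It enters in Steps 3 and 4 of the proof of Theorem \ref{thm:finite}, where $w$ has to dominate $\sqrt{\log n}$. We also do not know whether $\dist_2$ is bounded by an absolute multiple of $\gap_2$, as $\dist_1$ is by $\gap_1$. The constants $\eps_0$, $c_0$ and $c$ given by the proofs are very small, and we have not tried to optimize them.
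\end{remark}

\begin{thebibliography}{99}

\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa, T. Terpai, Theorems of Carath\'eodory, Helly, and Tverberg without dimension, arXiv:1806.08725.

\bibitem{Bach} F. Bach, Duality between subgradient and conditional gradient methods, SIAM J. Optim. 25 (2015), 115--129.

\bibitem{BS} J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

\bibitem{Clarkson} K. L. Clarkson, Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm, ACM Trans. Algorithms 6 (2010), Article 63.

\bibitem{DGLV} N. Dinh, M. A. Goberna, M. A. L\'opez, M. Volle, Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality, arXiv:2106.01662.

\bibitem{DGLV2} N. Dinh, M. A. Goberna, M. A. L\'opez, M. Volle, Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality, arXiv:2106.09299.

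\bibitem{FGH} K. Fan, I. Glicksberg, A. J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957), 617--622.

\bibitem{IK} G. Ivanov, V. Kadets, Optimality of no-dimensional bounds in Banach spaces, arXiv:2607.04093.

\bibitem{Ledoux} M. Ledoux, The Concentration of Measure Phenomenon, Amer. Math. Soc., Providence, 2001.

\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

\bibitem{Levin} V. L. Levin, Application of E. Helly's theorem to convex programming, problems of best approximation and related questions, Math. USSR-Sb. 8 (1969), 235--247.

\bibitem{MW} M. Meyer, M. Woodroofe, On the degrees of freedom in shape-restricted regression, Ann. Statist. 28 (2000), 1083--1104.

\bibitem{MPVW} V. Mirrokni, R. Paes Leme, A. Vladu, S. C. Wong, Tight bounds for approximate Carath\'eodory and beyond, arXiv:1512.08602.

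\bibitem{PT} A. Pajor, N. Tomczak-Jaegermann, Subspaces of small codimension of finite-dimensional Banach spaces, Proc. Amer. Math. Soc. 97 (1986), 637--642.

\bibitem{Pisier81} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. V, \'Ecole Polytechnique, Palaiseau, 1981.

\bibitem{Pisier86} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis (Varenna, 1985), Lecture Notes in Math. 1206, Springer, Berlin, 1986, 167--241.

\bibitem{RR} V. Reis, T. Rothvoss, Approximate Carath\'eodory bounds via discrepancy theory, arXiv:2207.03614.

\end{thebibliography}

\end{document}
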